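# Generating All *k*-Connected Graphs Using Size-Bounded Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $k$, the finite undirected $k$-vertex-connected graphs have a finite inductive definition. They are generated from finitely many base graphs by finitely many operations. Each operation replaces a subgraph of bounded size by a larger one and preserves $k$-connectivity wherever it is applied. Constructions by connectivity-preserving operations are classical for $k\le 4$, and to our knowledge none was known for $k\ge5$. It follows that $k$-connectivity is defined by a size-bounded Formal Graph System (FGS) with one unary predicate symbol and at most one body atom in each rule. The program is computable from $k$, but our bound on the size of its rules is a tower of exponentials of height $O(k)$. The main tool is a procedure which collapses a bounded set of vertices to a clique.

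## 1 Introduction

A useful form of knowledge about a class of graphs is a finite list of rules which produces all its members and nothing else. Formal Graph System (FGS, [15]) expresses such rules as logic programs whose terms are graphs. Miyahara et al. [10] applied the refutable inference of Mukouchi and Arikawa [11] to FGS programs. They used their system KD-FGS to ask which graph theoretical notions are representable by *size-bounded* programs, in which the premises of a rule are together no larger than its conclusion. The system found such a program for trees and refuted some small hypothesis spaces for two-terminal series parallel graphs.

For classes of bounded treewidth there is a general source of rules. Arnborg et al. [1] proved that such a class has a finite graph reduction system if it is definable in monadic second-order logic. Basic notions such as connectivity lie outside this setting.

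For connectivity, the search for generating rules is much older than FGS. Whitney [16] constructed the 2-connected graphs. Tutte [14] and Barnette and Grünbaum [2] constructed the 3-connected graphs, and Slater [12] the 4-connected graphs. The usual method deletes or contracts a few edges while keeping the connectivity, and it does not extend to all $k$. Kriesell conjectured that boundedly many contractions suffice to reduce a large 5-connected graph, while the corresponding statement is false for $k\ge6$ (see [6, 7]). For $k=6$, large 6-regular triangulations of the torus are counterexamples. Su, Guo and Xu [13] gave a reduction for every $k$, which deletes an edge and replaces each end of too small degree by a clique on its neighbors. Its inverse removes edges and need not preserve $k$-connectivity. So it requires a side condition on the connectivity of the whole graph.

In this paper we prove that, for every fixed $k$, finitely many local operations without such a side condition generate exactly the $k$-connected graphs. Every operation increases the number of vertices plus edges. No bound on the degree or the treewidth is assumed. Consequently $k$-connectivity has a size-bounded FGS program without theoretical terms, that is, without auxiliary predicates.

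We avoid the obstacle for $k\ge6$ by allowing the smaller graph not to be a minor of the larger one. A set of vertices is replaced by a clique, whose size is determined by the connectivity lost in deleting the set. The proof uses the edge-shifting transformation of Kelmans [5], the replacement of pieces with a small boundary [1], torsos which preserve cuts [9], and the choice of a minimal large piece as in [3, 4]. The new part is the collapsing procedure of Section 4. The only theorems on graphs which we use without proof are Menger's theorem and a theorem of Mader [8].

In Section 2 we define local replacements and their FGS rules. In Section 3 we reduce large sets with few neighbors and choose a place for the collapse. In Section 4 we give the collapsing procedure. In Section 5 we derive the main theorems.

## 2 FGS Programs and Local Replacements

We fix $k\ge1$. Graphs are finite, undirected, unlabeled and without loops. They are simple except where FGS programs are concerned. The *size* of $G$ is $|G|=|V(G)|+|E(G)|$. For $Z\subseteq V(G)$, let $N_G(Z)$ be the set of vertices outside $Z$ with a neighbor in $Z$, and let $N_G[Z]=Z\cup N_G(Z)$. We omit the subscript when the graph is clear. Connectedness and components of a vertex set refer to the subgraph it induces. We use the standard inequality

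$$|N(Y\cap Z)|+|N(Y\cup Z)|\le |N(Y)|+|N(Z)|. \tag{1}$$

A *division* $(A,T,B)$ of $G$ is a partition of $V(G)$ into three possibly empty sets with no edge between $A$ and $B$. Its *order* is $|T|$. It is a *cut* if $A$ and $B$ are nonempty. A graph is *$k$-connected* if it has at least $k+1$ vertices and no cut of order less than $k$. In such a graph,

$$|N(Z)|\ge k\quad\text{whenever } Z\ne\emptyset \text{ and } N[Z]\neq V(G). \tag{2}$$

A *replacement* $(F,F',P)$ consists of graphs $F,F'$ and a nonempty set $P\subseteq V(F)\cap V(F')$ of *ports*, such that $|V(F')|\le|V(F)|$ and $|F'|<|F|$. Its *width* is $|V(F)|$. A *context* is a graph $C$ with $V(C)\cap(V(F)\cup V(F'))=P$. If $C$ shares no edge with $F$, we call $F\cup C$ an *expansion* of $F'\cup C$. In that case $|F'\cup C|<|F\cup C|$.

The replacement is *safe* if, for **every** context $C$, the $k$-connectivity of $F'\cup C$ implies that of $F\cup C$. For example, let $P$ have two vertices, let $F$ be the edge between them, and let $F'$ be the edgeless graph on $P$. This *edge replacement* is safe.

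We recall FGS from [10, 15]. A *term graph* is a graph together with labeled *variables*, each of which is a list of distinct vertices. Its size counts vertices, edges and variables. A *binding* $x:=[C,\sigma]$ replaces each variable labeled $x$ by a copy of $C$, identifying the list $\sigma$ with the list of the variable. Parallel edges which arise are kept. As in [10], we disallow *erasing* bindings, in which $C$ consists only of the vertices of $\sigma$. A *substitution* is a finite collection of bindings for distinct labels.

An *FGS program* is a finite set of rules $A\leftarrow B_1,\dots,B_j$ whose atoms have term graphs as arguments. It is *size-bounded* if, under every substitution, the size of the head of each rule is at least the total size of its body. A replacement $(F,F',P)$ gives the rule

$$p(\widehat F)\leftarrow p(\widehat{F'}), \tag{3}$$

where the hat adds one variable labeled $x$, which lists $P$ in a fixed order. Under every substitution the head is larger than the body by $|F|-|F'|$. Hence this rule is size-bounded.

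For $R\subseteq V(G)$, the *torso* $G\langle R\rangle$ is the graph on $R$ in which two vertices are adjacent if $G$ has a path between them with no internal vertex in $R$.

**Lemma 1.** *(a) If $G$ is $k$-connected and $|R|\ge k+1$, then $G\langle R\rangle$ is $k$-connected. (b) If $(A,T,B)$ is a division of $G$ and $T\subseteq R$, then $(A\cap R,T,B\cap R)$ is a division of $G\langle R\rangle$.*

*Proof.* For $T\subseteq R$, a path in $G-T$ between vertices of $R$ gives a path in $G\langle R\rangle-T$. This proves (a). Every path from $A$ to $B$ has an internal vertex in $T$, which proves (b). □

**Lemma 2.** *It is decidable whether a replacement is safe.*

*Proof.* We show that it suffices to test contexts with at most $|P|+k+1$ vertices. Suppose that $F'\cup C$ is $k$-connected and $F\cup C$ is not, where $C$ has more vertices than this. Then $F\cup C$ has a cut $(A,T,B)$ of order less than $k$. Take $a\in A$ and $b\in B$. Choose $R\subseteq V(C)$ of size $|P|+k+1$ which contains $P$ and $(T\cup\{a,b\})\cap V(C)$.

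The graphs $F'\cup C\langle R\rangle$ and $F\cup C\langle R\rangle$ are torsos of $F'\cup C$ and $F\cup C$. By Lemma 1, the first is $k$-connected and the second is not. □

## 3 Reducing Large Sets with Few Neighbors

In this section we give a first family of safe replacements. Then we show that a large graph with no reduction of bounded width has a vertex near which every small cut has at most one large component. Put

$$q(b)=\bigl(b+(k+1)(4\cdot3^b+1)\bigr)^2 .$$

**Lemma 3.** *Let $G$ be $k$-connected, and let $Z\subsetneq V(G)$ satisfy $|N(Z)|\le b$ and $|Z|>q(b)$. Then $G$ is an expansion of a $k$-connected graph by a safe replacement of width $|N[Z]|$.*

*Proof.* Let $F=G[N[Z]]$ and $P=N(Z)$. The *type* of a division $(A,T,B)$ of $F$ records its restriction to $P$, whether $A$ is empty, and whether $B$ is empty. There are at most $4\cdot3^b$ types.

For each type which has a division of order less than $k$, choose one of minimum order. Mark its middle set and one vertex in each nonempty side. Let $R$ consist of $P$, the marked vertices, and any $k+1$ vertices of $Z$. Put $F'=F\langle R\rangle$. Then $|F'|\le|R|^2\le q(b)<|Z|$, so $(F,F',P)$ is a replacement.

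With $C=G-Z-E(F)$ we have $G=F\cup C$. The graph $F'\cup C$ is a torso of $G$, so it is $k$-connected.

To prove safety, let $C_1$ be a context such that $F\cup C_1$ is not $k$-connected. This graph has a cut of order less than $k$. Exchange the restriction of the cut to $F$ for the chosen division of the same type. The two agree on $P$, so we obtain a cut of no larger order. Its middle set, and a vertex of each side, lie in $R\cup V(C_1)$. By Lemma 1(b), it gives a cut of $F'\cup C_1$ of order less than $k$. □

We now fix constants which depend only on $k$. Let

$$n_0=1,\qquad n_{j+1}=n_j+k^2+q(n_j+k^2)+1,\qquad \ell=n_k,$$
$$c=\ell+k,\qquad M=q(2c),\qquad m_0=(\ell+1)(M+c),\qquad L=m_0^{\,m_0+1},$$
$$m=L+M+3c,\qquad Q=4c\,m^m,\qquad r=2m^{m+1}.$$

Note that $Q+2c\le r$, and that $r$ is bounded by a tower of exponentials of height $O(k)$.

A $k$-connected graph is *irreducible* if it has more than $r$ vertices and is not an expansion of a $k$-connected graph by a safe replacement of width at most $r$. We shall prove that no such graph exists. **Until the end of Section 4, $G=(V,E)$ is an irreducible graph.** Lemma 3 gives

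$$\text{if } |Z|\le Q \text{ and } |N_G(Z)|\le b\le 2c, \text{ then } |Z|\le q(b). \tag{4}$$

Since the edge replacement is safe, $G$ is minimally $k$-connected, that is, no $G-e$ is $k$-connected. Mader [8] proved that every cycle of a minimally $k$-connected graph contains a vertex of degree $k$. Thus the other vertices induce a forest, and every subgraph of $G$ on $n$ vertices has at most $kn$ edges.

For a vertex $v$ of a graph, let $\mathrm{Ball}_j(v)$ be the union of all connected sets $Z$ with $v\in Z$ and $|N[Z]|\le j$. Each of its vertices is reached from $v$ by a path of length less than $j$ whose vertices have degree less than $j$. Hence $\mathrm{Ball}_j(v)$ has at most $j^j$ vertices, and $N[\mathrm{Ball}_j(v)]$ has at most $j^{j+1}$.

**Lemma 4.** *There is a vertex $v$ of degree at most $8k$ with the following property, where $S=\mathrm{Ball}_{m_0}(v)$ and $U=\mathrm{Ball}_m(v)$. For every $T\subseteq V$ with $|T|\le c$, at most one component of $G-T$ meets both $N[S]$ and $V\setminus U$.*

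*Proof.* Let $W$ be an inclusion-minimal set with $|W|>Q$ and $|N(W)|\le2c$. It exists since $V$ satisfies both conditions. The graph $G_W=G[N[W]]$ has at most $2k|W|$ edges. So at least half of the vertices of $W$ have degree at most $8k$, and there are more than $2c\,m^m$ of them.

Choose such a vertex $v$ outside all the sets $\mathrm{Ball}_m(u)$, $u\in N(W)$, where these balls are taken in $G_W$. Then:

> (∗) Every connected set $Z\ni v$ of $G_W$ with $|N_{G_W}[Z]|\le m$ is contained in $W$.

Since $8k+1\le m_0\le m$, the set $S$ is connected and $v\in S\subseteq U$. Also $U\subseteq W$. Otherwise some connected set $Z\ni v$ with $|N_G[Z]|\le m$ leaves $W$, and a path in $Z$ from $v$ to its first vertex outside $W$ contradicts (∗).

Let $A$ be a component of $G-T$ which meets $N[S]$ and $V\setminus U$. We claim that $|A\cap W|>M$. The set $S\cup A$ is connected. So it contains a path $\Pi$ from $v$ whose last vertex is its only vertex outside $U$. This path lies in $G_W$.

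If $|N_{G_W}[\Pi]|\le m$, then $\Pi\subseteq W$ by (∗). Then $N_G[\Pi]=N_{G_W}[\Pi]$, so $\Pi\subseteq U$, a contradiction. Thus $|N_{G_W}[\Pi]|>m$. On the other hand,

$$N_{G_W}[\Pi]\subseteq N[S]\cup(A\cap W)\cup T\cup N(W).$$

Hence $|A\cap W|>m-L-3c=M$, as claimed.

Suppose that there are two such components. One of them, say $A$, contains at most $c$ vertices of $N(W)$. Since $N(A\cap W)\subseteq T\cup(A\cap N(W))$, the set $A\cap W$ has at most $2c$ neighbors. By the claim and (4), it has more than $Q$ vertices. It is a proper subset of $W$, because the other component meets $W$. This contradicts the minimality of $W$. □

We fix $v$, $S$ and $U$ as in Lemma 4 and put $D=N_G[S]$. Then $|D|\le L$, $|U|\le Q$ and $|N_G[U]|\le r<|V|$. By (2), every nonempty subset of $U$ has at least $k$ neighbors in $G$.

## 4 A Procedure for Collapsing a Vertex Set to a Clique

In this section we replace a bounded set of vertices near $v$ by a clique. For example, consider a large 6-regular triangulation of the torus. Contracting an edge creates two vertices of degree 5. Instead, remove a vertex together with its six neighbors, and insert an edge $h_1h_2$. Join the six vertices which lost two neighbors to both $h_1$ and $h_2$, and the six which lost one neighbor to $h_1$. The graph becomes smaller and all degrees remain at least 6. In general we must control the neighborhoods of sets as well as those of single vertices.

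We use three *elementary operations* on a graph $H$. The second is the transformation of Kelmans [5].

- **(E1)** Let $Z\subseteq S$ satisfy $N_H[Z]\subseteq D$ and $|N_H(Z)|=k$, and suppose that every nonempty subset of $Z$ has at least $k$ neighbors. Add an edge $zh$ with $z\in Z$ and $h\in N_H(Z)$.
- **(E2)** Let $y,h\in S$ be adjacent. For every neighbor $w\ne h$ of $y$ which is not adjacent to $h$, replace the edge $yw$ by $hw$.
- **(E3)** Delete a vertex of $S$, or an edge with an end in $S$.

**Lemma 5.** *Let $H'$ arise from $H$ by an elementary operation. For every division of $H$, there is a division of $H'$ of no larger order which agrees with it outside $D$.*

*Proof.* Let $(A,T,B)$ be a division of $H$. For (E3), take its restriction.

For (E1), the division can be kept unless $z$ and $h$ lie on opposite sides, say $z\in B$ and $h\in A$. Then $Z\cap B$ is nonempty, and its neighbors lie in $(Z\cap T)\cup(N(Z)\setminus A)$. Therefore

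$$k\le |Z\cap T|+k-|N(Z)\cap A| .$$

It follows that

$$\bigl(A\setminus N[Z],\ \ (T\setminus Z)\cup(N(Z)\cap A),\ \ B\cup Z\bigr)$$

is a division of $H$ of order at most $|T|$. Its middle set contains $h$, so it is also a division of $H'$.

For (E2), all new edges are incident with $h$, so the division can be kept if $h\in T$. Assume by symmetry that $h\in A$. If $y\in A$, the division can again be kept. Otherwise $y\in T$, and we move $h$ to $T$ and $y$ to $A$. This is a division of $H'$, since every remaining neighbor of $y$ lies in $N_H[h]\subseteq A\cup T$. □

Next we choose the set to be collapsed. For $X\subseteq U$ and nonempty $Z\subseteq U\setminus X$, the *deficiency* of $Z$ is

$$d_X(Z)=k-|N_G(Z)\setminus X| .$$

Let $\delta(X)$ be the maximum of $0$ and all these deficiencies. Thus $0\le\delta(X)\le k$.

Put $X_1=\{v\}$ and write $\delta_i=\delta(X_i)$. As long as $i<\ell$ and $\delta_i\ge1$, choose a set $Z_i$ with $d_{X_i}(Z_i)=\delta_i$ and a vertex $z_i\in Z_i$, and put $X_{i+1}=X_i\cup\{z_i\}$. Then $|X_i|=i$. This sequence is fixed before the graph is changed.

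**Lemma 6.** *Each $X_i$ is contained in $S$. So is every nonempty $Z\subseteq U\setminus X_i$ with $d_{X_i}(Z)\ge1$.*

*Proof.* We show by induction that $X_i$ lies in a connected set $S_i$ with $|N_G[S_i]|\le i(M+c)$. For $i=1$, take $S_1=\{v\}$.

Let $d_{X_i}(Z)\ge1$. Each component of $Z$ has at least $k$ neighbors, and fewer than $k$ of them lie outside $X_i$. So $S_i\cup Z$ is connected. Also $|N_G(Z)|\le k+i\le c$, so $|Z|\le M$ by (4). Hence

$$|N_G[S_i\cup Z]|\le(i+1)(M+c)\le m_0 .$$

Thus $S_i$ and $S_i\cup Z$ lie in $S$, and we can take $S_{i+1}=S_i\cup Z_i$. □

The vertices of the final clique will need paths leading out of $U$. The next lemma provides them.

**Lemma 7.** *There are indices $s\le t\le\ell$ and a family $\mathcal P$ of $Jk$ vertex-disjoint paths of $G$, where $J=\delta_t$, with the following properties.*

1. *$\delta_i\ge J$ for $s\le i\le t$.*
2. *Each path of $\mathcal P$ starts in $X_t\setminus X_s$, has no other vertex in $X_t$, and ends outside $U$.*
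3. *If $J\ge1$, then $t>2k^2$.*

*Proof.* If some $\delta_i$ is $0$, take $s=t=i$ and $\mathcal P=\emptyset$. Otherwise the sequence reaches $X_\ell$. The numbers

$$\mu_j=\min\{\delta_i\mid n_j\le i\le\ell\}\qquad(0\le j\le k)$$

are nondecreasing and lie in $\{1,\dots,k\}$. So $\mu_j=\mu_{j+1}$ for some $j<k$. Put $s=n_j$, and choose $t\ge n_{j+1}$ with $\delta_t=\mu_j$. Then 1 and 3 hold.

Suppose that $G-X_s$ does not have $Jk$ disjoint paths from $X_t\setminus X_s$ to $V\setminus U$. By Menger's theorem, some set $Y$ with $|Y|<k^2$ meets all such paths. Let $Z$ be the set of vertices reachable from $X_t\setminus(X_s\cup Y)$ in $G-X_s-Y$. Then $Z\subseteq U$ and $N_G(Z)\subseteq X_s\cup Y$. But

$$|Z|\ge t-s-k^2>q(s+k^2),$$

and $s+k^2\le\ell$. This contradicts (4). So the paths exist, and we shorten each to start at its last vertex in $X_t$. □

Let $X$ be one of the sets $X_i$. A *state for $X$* is a pair $(H,K)$, where $K\subseteq X$ and $H$ is a graph on $(V\setminus X)\cup K$, such that:

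- **(S1)** $H-K=G-X$, and $K$ is a possibly empty clique of $H$;
- **(S2)** every nonempty $Z\subseteq U\setminus X$ has $|N_H(Z)|\ge k$.

For example, $(G,\{v\})$ is a state for $X_1$. No condition is placed on the degrees of the vertices of $K$. By (S1), condition (S2) says that $Z$ has at least $d_X(Z)$ neighbors in $K$. In particular, $|K|\ge\delta(X)$.

A nonempty set $Z\subseteq U\setminus X$ is *tight* if $|N_H(Z)|=k$. A tight set has exactly $d_X(Z)$ neighbors in $K$. If it has a neighbor in $K$, then by Lemma 6 it lies in $S$ and satisfies $N_H[Z]\subseteq D$. So it can be used in (E1). By (1) and (S2), the union of two intersecting tight sets is tight.

The next two lemmas enlarge and shrink the clique.

**Lemma 8 (Absorb).** *Let $i<t$, and let $(H,K)$ be a state for $X_i$ with $|K|=\delta_i$. Let $H'$ arise by joining $z_i$ to all vertices of $K$. Then $H'$ is obtained by elementary operations, and $(H',K\cup\{z_i\})$ is a state for $X_{i+1}$.*

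*Proof.* Since $d_{X_i}(Z_i)=|K|\ge1$, the set $Z_i$ is tight and $K\subseteq N_H(Z_i)$. So the missing edges can be added one at a time by (E1). The neighborhoods of the subsets of $U\setminus X_{i+1}$ do not change. □

**Lemma 9 (Dissolve).** *Let $(H,K)$ be a state for $X$ with $|K|>\delta(X)$, and let $y\in K$. Elementary operations transform $H$ into a graph $H'$ such that $(H',K\setminus\{y\})$ is a state for $X$, $H-y$ is a subgraph of $H'$, and no vertex outside $X$ increases its degree.*

*If a vertex $h\in K\setminus\{y\}$ and a neighbor $w^*\notin X$ of $y$ are prescribed, we can also make $hw^*$ an edge of $H'$. In that case the degree of $w^*$ may increase by one.*

*Proof.* If $K=\{y\}$, then $\delta(X)=0$, and we delete $y$. Otherwise list $K\setminus\{y\}$ as $h_1,\dots,h_j$, with $h_1=h$ if $h$ is prescribed. We perform $j$ rounds.

At the start of round $i$, call a neighbor $w\notin X$ of $y$ *held* if it lies in a tight set adjacent to both $y$ and $h_i$. Call it *free* otherwise. The round deletes $yw$ and adds $h_iw$, if absent, for every free $w$. Round 1 also adds $h_1w^*$ if $w^*$ is prescribed. The round is carried out as follows.

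- Join every held vertex to $h_i$ by (E1). The tight sets used here remain tight, since they are already adjacent to $h_i$.
- Apply (E2) to $y$ and $h_i$. Since $K$ is a clique, only edges to free vertices are moved.
- By (E3), delete the remaining edges from $y$ to free vertices. Also delete the edges added in the first step, except the prescribed edge $h_1w^*$.

The round preserves (S1). For (S2), a nonempty set $Z\subseteq U\setminus X$ can lose only the neighbor $y$. If it does, it contains a free vertex, so it is adjacent to $h_i$ after the round. Moreover, before the round it was not both tight and adjacent to $h_i$. Hence it either gains the neighbor $h_i$ or had at least $k+1$ neighbors. Thus (S2) is preserved.

We claim that, after round $i$, every neighbor $w\notin X$ of $y$ lies in a tight set adjacent to all of $y,h_1,\dots,h_i$. Such a vertex $w$ is held in round $i$. So, at the start of the round, it lies in a tight set $Z$ adjacent to $y$ and $h_i$. If $i>1$, by induction it also lies in a tight set $Z'$ adjacent to $y,h_1,\dots,h_{i-1}$. If $i=1$, put $Z'=Z$.

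The set $Z\cup Z'$ is tight and adjacent to $y,h_1,\dots,h_i$. The round does not change its neighborhood, because it is already adjacent to $h_i$ and the edge $yw$ remains. This proves the claim.

A tight set adjacent to all of $K$ would have deficiency $|K|>\delta(X)$. So after round $j$ the vertex $y$ has no neighbor outside $X$. We delete $y$, which preserves (S2). The assertions on edges and degrees follow from the description of the rounds. □

For $\Pi\in\mathcal P$, let $y(\Pi)$ and $w(\Pi)$ be its first and second vertices. The procedure Collapse in Fig. 1 follows the sequence $X_1,\dots,X_t$ and keeps the clique as small as the deficiencies allow. From time $s$ on, it protects a set $K_0$ of $J$ clique vertices and passes $k$ paths to each of them.

```
procedure Collapse(graph G, vertex v);
begin
    H := G;  K := {v};  K_0 := ∅;
    for i = 1 to t do begin
        if i > 1 then Absorb(z_{i-1});
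        while |K| > δ_i do begin
            choose y in K − K_0;
            if y = y(Π) for a path Π in 𝒫
                then Dissolve(y) with h(Π) and w(Π) prescribed
                else Dissolve(y)
        end;
        if i = s then begin
            let K_0 be a set of J vertices of K;
            assign a vertex h(Π) in K_0 to each Π in 𝒫,
                so that each vertex of K_0 receives k paths
        end
    end;
    output H
end.
```

**Fig. 1.** Collapse: a procedure for replacing $X_t$ by a clique of $J$ vertices.

Each iteration ends with a state for $X_i$ in which $|K|=\delta_i$. By Lemma 7(1), a vertex $y\in K\setminus K_0$ is available whenever one is needed. At the end, $K=K_0$.

Each $y(\Pi)$ is absorbed after time $s$, so it is not in $K_0$ and is eventually dissolved. Until then the edge $y(\Pi)w(\Pi)$ is present, because $w(\Pi)\notin X_t$ and an edge is lost only when one of its ends is dissolved. For the same reason, the edge $h(\Pi)w(\Pi)$ is present from then on.

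Let $G'$ be the output, and put $X=X_t$.

**Lemma 10.** *The graph $G'$ is $k$-connected, has fewer vertices than $G$, and satisfies $|G'|<|G|$.*

*Proof.* If $J=0$, then $G'=G-X$ is smaller in both senses. Let $J\ge1$. The vertices outside $X$ have gained at most $Jk$ in total degree, so

$$|G'|-|G|\le -t+J+\tbinom J2+Jk\le -t+2k^2<0 .$$

Also $J<t$. In both cases $G'$ has more than $r-\ell\ge k$ vertices.

Suppose that $G'$ has a cut $(A,T,B)$ of order less than $k$. Put $T^*=T\cup X$. Then $|T^*|\le c$ and $G-T^*=G'-(T\cup K)$. So each component of $G-T^*$ lies in $A$ or in $B$. We show that $A$ contains a component which has a neighbor in $X$ and meets $V\setminus U$.

(i) Suppose that $A\cap K=\emptyset$. Let $Z$ be a component of $G'[A]$. It is a component of $G-T^*$. Since $N_{G'}(Z)\subseteq T$, condition (S2) gives $Z\not\subseteq U$. If $Z$ had no neighbor in $X$ in the graph $G$, then $N_G(Z)\subseteq T$ and $v\notin N_G[Z]$, contrary to (2).

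(ii) Suppose that $A$ contains a vertex $h\in K$. Remove the first vertices from the $k$ paths assigned to $h$. This gives $k$ disjoint paths of $G-X$, each of which starts at a neighbor of $h$ in $G'$. One of them avoids $T$ and therefore lies in $A$. In $G$ it starts at a neighbor of $X$, and it ends outside $U$. Take the component of $G-T^*$ which contains it.

The same argument applies to $B$. Since $X\subseteq S$, two components of $G-T^*$ meet both $N_G[S]$ and $V\setminus U$. This contradicts Lemma 4. □

It remains to show that the collapse can be undone in every context.

**Lemma 11.** *The graph $G$ is an expansion of $G'$ by a safe replacement of width at most $r$.*

*Proof.* Let $R$ consist of $D$ and, for each $u\in D$, any $\min\{\deg_G(u),L+k\}$ neighbors of $u$. Then $|R|\le L(L+k+1)\le r$. Put

$$F=G[R],\qquad P=R\setminus S,\qquad C=G-S-E(F).$$

Then $G=F\cup C$, and $P\supseteq N_G(S)$ is nonempty.

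The hypotheses and the effects of the elementary operations involve only vertices of $S$ and edges with an end in $S$. The graph $F$ contains all such edges of $G$, and a context contains none. Hence the sequence of operations performed by Collapse can be applied to $F$. Let $F'$ be the result. For every context $C_1$, the same sequence is applicable to $F\cup C_1$ and transforms it into $F'\cup C_1$. In particular $F'\cup C=G'$, and by Lemma 10, $(F,F',P)$ is a replacement.

Suppose that $F\cup C_1$ is not $k$-connected. It has at least $k+1$ vertices, so it has a cut $(A,T,B)$ of order less than $k$.

We claim that $A\not\subseteq D$. Otherwise every $u\in A$ has fewer than $L+k$ neighbors in $F$, since they lie in $D\cup T$. By the choice of $R$, the graph $F$ then contains all edges of $G$ at $u$. So $N_G(A)\subseteq T$ and $|N_G[A]|<L+k<|V|$, contrary to (2). In the same way, $B\not\subseteq D$.

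Repeated use of Lemma 5 gives a division of $F'\cup C_1$ of order less than $k$ whose sides contain $A\setminus D$ and $B\setminus D$. This division is a cut, so $F'\cup C_1$ is not $k$-connected. Hence the replacement is safe. □

## 5 Main Results: A Finite Inductive Definition of *k*-Connectivity

Let $\mathcal B_k$ be the set of $k$-connected graphs with at most $r$ vertices. Let $\mathcal R_k$ be the set of safe replacements of width at most $r$. We take both up to isomorphism, so they are finite.

**Theorem 1.** *For every $k\ge1$, the finite sets $\mathcal B_k$ and $\mathcal R_k$ are computable from $k$. A finite simple undirected graph is $k$-connected if and only if it is obtained from a graph in $\mathcal B_k$ by a sequence of expansions by replacements in $\mathcal R_k$. Every such expansion increases the size and preserves $k$-connectivity.*

*Proof.* The number $r$ is given explicitly, and safety is decidable by Lemma 2. The last assertion and the "if" part follow from the definitions.

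By Lemmas 10 and 11, an irreducible graph would be an expansion of a $k$-connected graph by a safe replacement of width at most $r$. So there is no irreducible graph. Hence every $k$-connected graph outside $\mathcal B_k$ is an expansion of a smaller $k$-connected graph by a member of $\mathcal R_k$. The "only if" part follows by induction on the size. □

A construction of $G$ has at most $|G|$ steps. For fixed $k$ it can be found in polynomial time: try every replacement at every position, take any reduction whose result is $k$-connected, and repeat.

Since substitution can create parallel edges, we call a graph with parallel edges $k$-connected if its underlying simple graph is $k$-connected. Let $\Gamma_k$ consist of the facts $p(G)\leftarrow$ for $G\in\mathcal B_k$ and the rules (3) for the members of $\mathcal R_k$.

**Theorem 2.** *For every $k\ge1$, $\Gamma_k$ is a size-bounded FGS program computable from $k$. It has one unary predicate symbol, and each rule has at most one body atom and at most one variable label. Its least Herbrand model, over unlabeled undirected graphs without loops, is $\{p(G)\mid G\text{ is }k\text{-connected}\}$.*

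*Proof.* Only the last assertion needs proof. Consider a ground instance of (3). The underlying simple graphs of its head and body are $F\cup C$ and $F'\cup C$, where $C$ is the underlying simple graph of the binding. So safety shows that every derivable graph is $k$-connected.

For the converse we use induction on the size of the underlying simple graph. The rule of the edge replacement can add parallel edges. Hence, at each size, it suffices to derive the simple $k$-connected graphs $G$.

If $G\notin\mathcal B_k$, write $G=F\cup C$ as an expansion given by Theorem 1. Since $G$ has more than $r$ vertices, $C$ has a vertex outside $P$. So the binding of $x$ to $C$ is not erasing. Under this binding the head of (3) is $p(G)$. The underlying simple graph of the body is the smaller $k$-connected graph $F'\cup C$, so the body is derivable by induction. □

Miyahara et al. [10, Theorem 1] showed that the space $\mathcal{SB}^{[\le n]}$ of size-bounded programs with at most $n$ rules is refutably inferable from complete data. That is, given all positive and negative examples, an inference algorithm converges to a correct program if the space contains one, and refutes the space otherwise. Theorem 2 determines the outcome for connectivity when $n$ is large.

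**Corollary 1.** *Let $n$ be at least the number of rules of $\Gamma_k$. On a complete presentation of the $k$-connected graphs, the refutably inductive inference algorithm for $\mathcal{SB}^{[\le n]}$ converges to a correct program and never refutes the space.*

## 6 Concluding Remarks

We have shown that, for every fixed $k$, the $k$-connected graphs are generated by finitely many local operations which preserve $k$-connectivity in every context. Three kinds of reduction suffice: deleting an edge, replacing a piece with few neighbors by a torso, and collapsing a bounded set to a clique of at most $k$ vertices. Their inverses form a size-bounded FGS program without theoretical terms.

The rules are obtained by enumeration, and our bound on their width is far too large for practical use. Finding a short explicit list, already for $k=5$, is a natural next problem. Our reductions need not produce minors, so they do not settle Kriesell's contraction conjecture for 5-connected graphs. We also do not know whether the strongly $k$-connected directed graphs have a definition of the same kind.
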